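\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\cost}{\mathit{cost}}
\newcommand{\core}{\mathit{core}}
\newcommand{\conv}{\mathit{conv}}
\newcommand{\open}{\mathit{open}}
\newcommand{\seal}{\mathsf{seal}}
\newcommand{\Bool}{\mathit{Bool}}
\newcommand{\Word}{\mathit{Word}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\hd}{\mathsf{hd}\,}
\newcommand{\tl}{\mathsf{tl}\,}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\cps}[1]{\llbracket #1\rrbracket}
\newcommand{\pack}[1]{\lceil #1\rceil}

\title{The Price of Types under Call-by-value:\\
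Constant Overhead in $F_\omega$, and an On-line Lower Bound for System F}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type-free termination analyses, such as the size-change analysis of Jones
and Bohr, accept $\lambda$-expressions that have no polymorphic type. We ask
whether terminating untyped programs can be asymptotically faster than all
typed ones. Time is the number of $\beta$-steps under call-by-value, and types
are assigned in Curry style, without a value restriction.

For decision problems and $F_\omega$ the answer is no. If an untyped program
decides a language of Church-encoded words, and the language is representable
in $F_\omega$ at all, then an $F_\omega$ program decides it within a constant
factor of the untyped running time. The same holds for the fragment $F_3$,
which adds to System F only quantifiers of kind $*\to*$. This covers every
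decision procedure that provably terminates in second-order arithmetic.

For on-line problems and System F the answer is yes. Commands that build a
binary tree and walk down it can be answered in constant time each by an
untyped program, and by an $F_3$ program. No System F program answers them
on-line in linear total time, however it represents its state. In particular,
System F has no binary trees with amortised constant-time constructors and
destructors.
\end{abstract}

\noindent\emph{Key words and phrases:} Termination analysis, Untyped lambda
calculus, System F, Intensional expressiveness, Lower bounds.

\tableofcontents

\section{Introduction}

Jones and Bohr \cite{JB} extended the size-change principle \cite{LJB} to the
untyped call-by-value $\lambda$-calculus. They stress the \emph{intensional}
power of the method: it accepts programs that use the Y combinator, and
efficient algorithms such as Colson's minimum. Polymorphic type systems also
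guarantee termination, and they define an enormous class of \emph{functions}.
If working without types gains anything, one expects the gain to be in
\emph{algorithms}. This paper studies the quantitative form of the question:
is there a problem that a terminating untyped program solves asymptotically
faster than every typed program?

\subsection*{Contribution of this paper}

All programs are pure $\lambda$-expressions, and all run under the same
call-by-value semantics. There are no built-in data types and no recursive
types. Let $F_3$ be the fragment of $F_\omega$ whose type variables have kind
$*$ or $*\to*$.

\begin{enumerate}[(1)]
\item \emph{In $F_3$ and $F_\omega$, types cost a constant factor.}
If a language is representable in one of these systems, however slowly, then
every untyped program deciding it is matched within a constant factor by a
program of that system (Theorem \ref{thm:fast}). In particular this applies
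to size-change terminating decision procedures (Corollary \ref{cor:sct}). The
construction generalises the types of expressions that are not values.

\item \emph{In System F, types cost more, for on-line problems.}
An on-line program answers each command before it sees the next. Whatever an
untyped on-line program does in constant time per command, an $F_3$ program
does too (Theorem \ref{thm:realtime}). One such problem, walking down a tree,
has no on-line System F solution in linear total time
(Theorem \ref{thm:lower}).
\end{enumerate}

The lower bound makes no assumption about the representation of data, and it
allows full impredicativity. It does not give an explicit rate of growth, and
it does not apply to programs that receive all their input at once.

\subsection{Related work}

\subsubsection*{Efficiency of typed $\lambda$-calculi}

Colson \cite{Colson} and Colson and Fredholm \cite{CF} proved that primitive
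recursion and call-by-value System T cannot compute the minimum of two
numbers in time proportional to the result. For System F, Girard remarked on
the slow predecessor \cite{GLT}, and Parigot \cite{Parigot} proved that it is
unavoidable on Church numerals. That bound concerns one representation, and
it holds for untyped programs too. David \cite{David} computed the minimum of
two Church numerals in System F in time $O(\min\cdot\log\min)$, faster than
had been thought possible.

The closest negative result is that of Sp{\l}awski and Urzyczyn \cite{SU}:
System F cannot define recursive types for which
$\mathit{unfold}\,(\mathit{fold}\,x)$ $\beta$-reduces to the variable $x$.
This leaves room for implementations that are correct only on closed data, or
that are redundant or amortised. Corollary \ref{cor:trees} excludes all of
these for binary trees. On the positive side, constant-time destructors have
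been derived in Cedille \cite{FBS,JS}, which extends the Calculus of
Constructions with implicit products, dependent intersections and an equality
on untyped terms. We know of no earlier constant-overhead simulation of the
untyped calculus in $F_\omega$, and of no earlier asymptotic separation from
System F that is independent of the data representation.

\subsubsection*{Comparing languages by running time}

The on-line setting is that of Pippenger's separation of pure from impure
Lisp \cite{Pippenger}. Our tree expressions are modelled on the one-variable
language used by Jones \cite{Jones} to study constant factors.

\subsubsection*{Techniques}

Instantiating a type variable $Y$ by $D\,Y$, as in Section \ref{sec:trees},
is familiar from nested data types \cite{BM}. Section \ref{sec:fast} uses the
CEK machine \cite{FF}, and Plotkin's continuation-passing translation
\cite{Plotkin} with the typing of Harper and Lillibridge \cite{HL}. The
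wrappers of Section \ref{sec:instr} are a variant of those that enforce
parametricity by run-time sealing \cite{MA,AFSW}. Their arrangement in trees
of bounded depth comes from game semantics \cite{HO}.

\section{The call-by-value $\lambda$-calculus with costs}

\subsection{Semantics}

\begin{defi}
The \emph{values} are the abstractions. For closed $e$, the judgement
$e\Downarrow_n v$ is defined by
\[
v\Downarrow_0 v
\qquad\qquad
\frac{e_1\Downarrow_{n_1}\lambda x.e_0\qquad e_2\Downarrow_{n_2}v_2\qquad
      e_0[v_2/x]\Downarrow_{n_0}v}
     {e_1\,e_2\Downarrow_{n_0+n_1+n_2+1}v}
\]
We then write $e\Downarrow v$ and $\cost(e)=n$. Each use of the second rule
is a \emph{call}.
\end{defi}

We also use the equivalent environment semantics \cite{Plotkin,JB}, which
performs the same calls. There a value is a closure $\lambda x.e:\rho$. It is
a finite tree, whose immediate subtrees are the values $\rho(y)$ of the free
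variables of $\lambda x.e$. Every node is labelled by a subexpression of the
program.

\subsection{Types}

Types are assigned to untyped expressions by the usual rules for variables,
abstraction and application, together with
\[
\frac{\Gamma\vdash e:\sigma}{\Gamma\vdash e:\forall Y.\sigma}\
  (Y\text{ not free in }\Gamma)
\qquad\qquad
\frac{\Gamma\vdash e:\forall Y.\sigma}{\Gamma\vdash e:\sigma[\tau/Y]}
\]
In System F all type variables have kind $*$. In $F_3$ they may also have
kind $*\to*$, and in $F_\omega$ any kind. Types are identified up to
$\beta$-conversion.

Put $I=\lambda x.x$, $\true=\lambda x.\lambda y.x$,
$\false=\lambda x.\lambda y.y$ and $\Bool=\forall Y.Y\to Y\to Y$. A word
$w=a_1\cdots a_n$ over $\{1,\dots,r\}$ has the Church encoding
\[
\overline w=\lambda s_1\ldots\lambda s_r.\lambda z.\,
   s_{a_1}(\cdots(s_{a_n}z))
\quad\text{of type}\quad
\Word=\forall Y.(Y\to Y)\to\cdots\to(Y\to Y)\to Y\to Y .
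\]
The case $r=1$ gives the Church numerals.

\subsection{Two kinds of programs}

\begin{defi}
A closed expression $P$ \emph{decides} a language $L$ if
$P\,\overline w\Downarrow\true$ for $w\in L$, and
$P\,\overline w\Downarrow\false$ otherwise. The language is
\emph{representable} in a type system if there is a closed
$B:\Word\to\Bool$ such that $B\,\overline w$ is $\beta$-convertible to
$\true$ for $w\in L$, and to $\false$ otherwise.
\end{defi}

\begin{defi}
An \emph{on-line program} for a finite set of commands consists of closed
values $v_0$, $O$, and $P_a$ for each command $a$. On commands
$a_1,a_2,\dots$ its \emph{states} are given by
$P_{a_i}v_{i-1}\Downarrow v_i$. Its $i$th \emph{answer} is the value of
$O\,v_i$, which must be $\true$ or $\false$. The cost of the $i$th command is
the sum of the costs of these two evaluations.

The program runs in \emph{real time} if the cost of a command is bounded by a
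constant. It runs in \emph{linear time} if, for some $C$, every sequence of
$n$ commands costs at most $Cn$. It is \emph{typed} if $v_0:S$,
$P_a:S\to S$ and $O:S\to\Bool$ for some closed type $S$.
\end{defi}

\section{Computing with trees in $F_3$}\label{sec:trees}

\subsection{Tree expressions}

A \emph{tree} is $\nil$ or a pair $(t\cdot t')$ of trees. \emph{Tree
expressions} have a single variable $x$:
\[
E::=x\mid\nil\mid(E\cdot E)\mid\hd E\mid\tl E\mid\mathsf{if}(E,E,E).
\]
Here $\hd\nil=\tl\nil=\nil$, and $\mathsf{if}(t,t',t'')$ is $t'$ if $t=\nil$
and $t''$ otherwise. We write $E(t)$ for the value of $E$ at $x=t$.

Trees have the Scott encoding
$\overline{\nil}=\lambda n.\lambda c.n$ and
$\overline{(t\cdot t')}=\lambda n.\lambda c.\,c\,\overline t\,\overline{t'}$.
Its natural type would be a fixed point of the operator
\[
D=\lambda Y.\,\forall R.\,R\to(Y\to Y\to R)\to R .
\]

\subsection{A type that can always be deepened}

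No fixed point of $D$ is needed. A tree of depth less than $j$ has the type
$\forall Y.D^jY$. Instantiating $Y$ by $D\,Y$ gives it the type
$\forall Y.D^{j+1}Y$, at no cost. So a program does not have to know $j$. It
only has to know that the operator $K=D^j$ commutes with $D$. Put
\begin{align*}
\mathit{Out}(K)&=\forall Y.\,K(D\,Y)\to D(K\,Y),\qquad
\mathit{In}(K)=\forall Y.\,D(K\,Y)\to K(D\,Y),\\
\Tree&=\forall R.\,\bigl(\forall K.\,\mathit{Out}(K)\to\mathit{In}(K)\to
        (\forall Y.K\,Y)\to R\bigr)\to R,\\
\pack t&=\lambda k.\,k\,I\,I\,\overline t .
\end{align*}
Every $\pack t$ has type $\Tree$, with $K=D^j$ for large enough $j$.

\begin{lem}\label{lem:trees}
For each tree expression $E$ there are closed $F_3$ values
$\widehat E:\Tree\to\Tree$ and $E^?:\Tree\to\Bool$ such that
$\widehat E\,\pack t\Downarrow\pack{E(t)}$, and $E^?\pack t$ evaluates to
$\true$ or $\false$ according as $E(t)=\nil$ or not. Both costs are bounded
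independently of $t$.
\end{lem}

\begin{proof}
Assume $\alpha:\mathit{Out}(K)$, $\beta:\mathit{In}(K)$ and
$x:\forall Y.K\,Y$. Put $K_j=\lambda Y.K(D^jY)$ and $T_j=\forall Y.K_jY$. By
instantiating and generalising again, we see that $\alpha:\mathit{Out}(K_j)$
and $\beta:\mathit{In}(K_j)$ for all $j$, and that every expression of type
$T_j$ also has type $T_{j+1}$. Hence, for every $j$:
\[
\begin{array}{lll}
\beta\,(\lambda n.\lambda c.n)&:&T_{j+1}\\
\lambda a.\lambda b.\,\beta\,(\lambda n.\lambda c.\,c\,a\,b)
   &:&T_j\to T_j\to T_{j+1}\\
\lambda a.\,\alpha\,a\,a\,(\lambda p.\lambda q.p)\quad\text{and}\quad
\lambda a.\,\alpha\,a\,a\,(\lambda p.\lambda q.q)&:&T_j\to T_j\\
\lambda a.\lambda b.\lambda b'.\,\alpha\,a\,b\,(\lambda p.\lambda q.b')
   &:&T_j\to T_j\to T_j\to T_j
\end{array}
\]
In the third line, for a new variable $Y$, the first $a$ is used at type
$K_j(D\,Y)$ and the second at type $K_jY$. The body then has type $K_jY$, and
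we generalise $Y$. The first two lines are typed in the same way.

Translate $E$ to an expression $E^\circ$ by using these expressions for
$\nil$, pairing, $\mathsf{hd}$, $\mathsf{tl}$ and $\mathsf{if}$. Then
$E^\circ:T_j$ for some $j$. Define
\begin{align*}
\widehat E&=\lambda s.\,s\,\bigl(\lambda\alpha.\lambda\beta.\lambda x.\,
    (\lambda y.\lambda k.\,k\,\alpha\,\beta\,y)\,E^\circ\bigr),\\
E^?&=\lambda s.\,s\,\bigl(\lambda\alpha.\lambda\beta.\lambda x.\,
    \alpha\,E^\circ\,\true\,(\lambda p.\lambda q.\false)\bigr),
\end{align*}
where $k$ is instantiated at $K_j$. On the argument $\pack t$ both $\alpha$
and $\beta$ become $I$. Each operation then acts on Scott encodings in a
bounded number of steps, and the same two copies of $I$ are passed on.
\end{proof}

\begin{exa}[The tree walking problem]\label{exa:walk}
The state is a tree $x$, initially $\nil$. It holds a stack $s=\hd x$ and a
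cursor $c=\tl x$. Code the bits $0,1$ by $\nil$ and $(\nil\cdot\nil)$. There
are six commands, which replace $x$ as follows ($b$ is a bit):
\[
\begin{array}{ll@{\qquad}ll}
\mathtt{leaf}&((\nil\cdot s)\cdot c)&
\mathtt{left}&(s\cdot\hd\tl c)\\
\mathtt{node}_b&(((b\cdot(\hd s\cdot\hd\tl s))\cdot\tl\tl s)\cdot c)&
\mathtt{right}&(s\cdot\tl\tl c)\\
\mathtt{root}&(s\cdot\hd s)
\end{array}
\]
The answer says whether $\hd c=\nil$. Thus \texttt{leaf} and
$\mathtt{node}_b$ build a labelled tree, the other commands move the cursor
in it, and the answer is the label under the cursor. By Lemma
\ref{lem:trees}, an on-line $F_3$ program solves this problem in real time.
\end{exa}

\section{Typed programs as fast as untyped ones}\label{sec:fast}

\subsection{Evaluation is iteration of a tree expression}

Fix a finite set $V$ of variable names, and consider expressions that use
only these names. The CEK machine has the transitions
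\[
\begin{array}{rcl@{\qquad}rcl}
(x,\rho,\kappa)&\to&(\rho(x),\kappa)&
(v,\mathsf{arg}(e,\rho)\,\kappa)&\to&(e,\rho,\mathsf{fun}(v)\,\kappa)\\
(\lambda x.e,\rho,\kappa)&\to&(\lambda x.e:\rho,\ \kappa)&
(v,\mathsf{fun}(\lambda x.e:\rho)\,\kappa)&\to&(e,\rho[x\mapsto v],\kappa)\\
(e_1e_2,\rho,\kappa)&\to&(e_1,\rho,\mathsf{arg}(e_2,\rho)\,\kappa)
\end{array}
\]
A \emph{final} configuration $(v,\epsilon)$ goes to itself. If
$e\Downarrow_nv$, then the machine reaches a closure for $v$ in $5n+1$
transitions, by induction on the evaluation.

Code expressions, closures and stacks as trees, and code an environment as a
tuple of length $|V|$. A transition then inspects a bounded part of the
configuration, and forms a bounded number of new pairs from subtrees found
there. So \emph{the transition function is a tree expression}.

\begin{thm}\label{thm:realtime}
For every untyped on-line program that runs in real time, there is an on-line
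$F_3$ program that gives the same answers and runs in real time.
\end{thm}

\begin{proof}
Let the state be the code of the untyped state, as a closure. To execute a
command, form the configuration that applies $P_a$ to it, make a fixed number
of transitions, and extract the resulting closure. All this is one tree
expression. To answer, apply $O$ in the same way, apply the result to $\true$
and $\false$, and test which of these two closures is returned. Now use Lemma
\ref{lem:trees}.
\end{proof}

\subsection{Using a slow program as a clock}

In general the number of transitions is unbounded, so a typed program needs
something to drive the iteration. Any typed program for the same language can
do this. We interleave the two computations and take the first answer.

\begin{thm}\label{thm:fast}
Let the untyped program $P$ decide $L$, and let $L$ be representable in
$F_3$. Then there are an $F_3$ program $Q:\Word\to\Bool$ deciding $L$ and a
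constant $c$ such that
\[
\cost(Q\,\overline w)\le c\cdot\cost(P\,\overline w)
\quad\text{for every word }w.
\]
The same holds with $F_\omega$ in place of $F_3$.
\end{thm}

\begin{proof}
The evaluation of $P\,\overline w\,\true\,\false$ does not depend on $w$
until it enters the body of $\overline w$. If it never does so, then $L$ is
empty or contains every word, and a constant $Q$ will do. Otherwise
$\cost(P\,\overline w)+2\ge|w|$ for all $w$. So it is enough to obtain the
bound $O(\cost(P\,\overline w)+|w|)$.

Lemma \ref{lem:trees} gives $\mathit{step}:\Tree\to\Tree$, which makes one
transition. It also gives $\mathit{done},\mathit{ans}:\Tree\to\Bool$, which
test whether a configuration is final and whether its closure is $\true$. By
iterating tree expressions along $\overline w$ we get
$\mathit{init}:\Word\to\Tree$, which builds the initial configuration for
$P\,\overline w\,\true\,\false$ at cost $O(|w|+1)$.

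Put $A=\Tree\to\Bool$. For $N:A$ define the value
\[
\tick(N)=\lambda t.\ \mathit{done}\,t\,(\lambda u.\,\mathit{ans}\,t)\,
   (\lambda u.\,N\,(\mathit{step}\,t))\,I\quad:\quad A .
\]
Translate explicitly typed terms into call-by-name continuation-passing
style, with ticks:
\[
\begin{array}{rcl@{\qquad}rcl}
\cps x&=&x\\
\cps{\lambda x.M}&=&\lambda k.\,\tick(k\,(\lambda x.\cps M))&
\cps{M\,N}&=&\lambda k.\,\tick(\cps M\,(\lambda f.\,f\,\cps N\,k))\\
\cps{\Lambda Y.M}&=&\lambda k.\,\tick(k\,\cps M)&
\cps{M[\tau]}&=&\lambda k.\,\tick(\cps M\,(\lambda f.\,f\,k))
\end{array}
\]
Write $\neg\sigma$ for $\sigma\to A$. Let
$(\sigma\to\tau)^*=\neg\neg\sigma^*\to\neg\neg\tau^*$ and
$(\forall Y.\sigma)^*=\forall Y.\neg\neg\sigma^*$, and let $*$ commute with
the other type formers. By induction on typings, $M:\sigma$ implies
$\cps M:\neg\neg\sigma^*$, and no new kinds are needed. Also
$\cps M[\cps N/x]=\cps{M[N/x]}$. Add constants $u_1,u_2$ whose type is a
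variable $o$, and put $\cps{u_1}=\lambda k.\lambda t.\true$ and
$\cps{u_2}=\lambda k.\lambda t.\false$.

Let $B$ represent $L$. Let $c_a:\Word\to\Word$ prefix the letter $a$, and put
$w'=c_{a_1}(\cdots(c_{a_n}\overline\epsilon))$. The value $\cps{w'}$ is
computed from $\overline w$ at cost $O(|w|+1)$, by iterating the functions
$\lambda x.\cps{c_a\,x}$. The program $Q$ does this and then evaluates
\[
\cps{B\,w'\,[o]\,u_1\,u_2}\ (\lambda x.\lambda t.\true)\
   (\mathit{init}\,\overline w).
\]
The continuations built by the translation represent stacks of pending
arguments. So this evaluation follows the head reduction of
$B\,w'\,[o]\,u_1\,u_2$, which ends in $u_1$ if $w\in L$ and in $u_2$
otherwise. By inspection of the clauses, the expression $N$ in each
$\tick(N)$ evaluates in at most three steps to the next tick, or to
$\lambda t.\true$ or $\lambda t.\false$.

Each tick has bounded cost. It either returns the machine's answer or makes
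one transition. Hence there are $O(\cost(P\,\overline w))$ ticks, and the
answer is correct whichever computation supplies it.
\end{proof}

\begin{cor}\label{cor:sct}
Let $P$ decide a language, and suppose second-order arithmetic proves that
$P\,\overline w$ terminates for all $w$. Then an $F_3$ program decides the
same language within a constant factor of the cost of $P$.
\end{cor}

\begin{proof}
By Girard's theorem \cite[Chapter 15]{GLT}, every function that is provably
total in second-order arithmetic is representable in System F. Apply Theorem
\ref{thm:fast}.
\end{proof}

The hypothesis holds when the analysis of \cite[Section 8]{JB} certifies $P$
on the grammar of Church words. Indeed the size-change condition reduces to a
finite test by Ramsey's theorem \cite{LJB}, and the soundness proof in
\cite{JB} reasons only about finite objects and infinite sequences of them.

\section{An approach to lower bounds for System F}\label{sec:approach}

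The rest of the paper proves that Theorem \ref{thm:realtime} fails for System
F, even if costs are amortised.

\begin{thm}\label{thm:lower}
No on-line program typed in System F solves the tree walking problem in
linear time.
\end{thm}

\begin{cor}\label{cor:trees}
There is no closed System F type, with closed operations for $\nil$, pairing,
$\mathsf{hd}$, $\mathsf{tl}$ and the test for $\nil$, that implements trees
so that every sequence of $n$ operations, each applied to earlier results,
costs $O(n)$.
\end{cor}

\begin{proof}
Each command of Example \ref{exa:walk} is a bounded sequence of such
operations.
\end{proof}

From now on, fix an on-line program typed in System F, with state type $S$.

\subsection{Evaluation with explicit types}

Use the typing derivations to annotate the program with type abstractions and
type applications. Extend the environment semantics by two rules.
\begin{itemize}
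\item To evaluate $\Lambda Y.e$, rename $Y$ to a new variable, evaluate $e$
to $v$, and return $\Lambda Y.v$.
\item To evaluate $e[\tau]$, evaluate $e$ to $\Lambda Y.v$ and return
$v[\tau/Y]$.
\end{itemize}
Values are now trees of closure nodes and $\Lambda$-nodes. Evaluation
preserves types, and erasing the annotations gives back the untyped
evaluation. The type of every node is a substitution instance of the type of
a $\lambda$- or $\Lambda$-abstraction of the program.

Type applications have no cost. But a call evaluates each subexpression of
the called body at most once, so their number is at most a constant times the
cost. We regard a type application as a call that returns at once.

\subsection{Following one closure}

A \emph{run} starts from some reachable state and consists of \emph{rounds}.
Each round applies some $P_a$ to the current state, except that the last may
apply $O$.

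Every node of a value met in a run is either new or a copy of an earlier
node. For example, the value of a variable is an environment entry, and an
environment entry is the argument of the current call or a subtree of the
called closure. We say that the run \emph{uses} a node $y$ of its initial
state if some called closure traces back in this way to $y$.

Read forwards, such a trace is a \emph{trajectory}. At each moment it selects
a value and a copy of $y$ in it. The nodes on the branch from the root of
this value to $y$, inclusive, are the \emph{holders}. We view them as a
stack, with the root on top. Only four things happen to the selected value.
\begin{enumerate}[(1)]
\item It becomes a subtree of a new node. This node is \emph{pushed}.
\item It enters a call as the argument.
\item It enters a call as the operator. Its root is \emph{popped}, and the
subtree containing $y$ is selected. When $y$ is popped the trajectory ends.
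\item It leaves a call as the result.
\end{enumerate}
A trajectory that enters a call leaves it as in (4), unless it ends inside.
It makes \emph{progress} whenever it pops a holder that was on the initial
stack.

\begin{lem}[Descent]\label{lem:descent}
For every $C$ there is an $N$ such that, for $n\ge N$, no trajectory in a run
of cost at most $Cn$ makes progress in $n$ different rounds.
\end{lem}

A System F program can descend a long chain of closures within one round, as
it does when it iterates a numeral. The lemma says that it cannot do so at
constant cost per round if it must keep returning to a state of type $S$. We
prove it in Sections \ref{sec:instr} and \ref{sec:descent}.

\subsection{Tree walking requires descent}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose the program solves the tree walking problem, and $n$ commands cost at
most $Cn$. We may replace $O$ by $\lambda s.\,O\,s\,\true\,\false$. Then, if
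a run uses no node deeper than $k$, its answer is determined by the nodes of
depth at most $k$. In this proof, depth counts closure nodes only.

\emph{Most walks use deep nodes.} Let $b\ge2$ bound the branching of closures
and the number of abstractions in the program, and put
$\varepsilon=1/(3\log_2b)$. For large $w$ there are at most $2^{2^{w/2}}$
untyped states truncated at depth $\varepsilon w$. Each determines a partial
function from $\{\mathtt{left},\mathtt{right}\}^w$ to answers. It gives the
last answer on those sequences whose runs use no deeper node.

Call a total function $f$ on this set \emph{hard} if it extends none of these
partial functions that is defined on at least half the sequences. A random
$f$ fails to be hard with probability at most $2^{2^{w/2}-2^{w-1}}$, which is
less than $1/3$ for large $w$.

Let $d\ge5$ be a multiple of $w$. Build a complete tree with independent
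random labels on levels $0,\dots,d$. Then make $2^d$ walks, each consisting
of \texttt{root} and $d$ independent random directions. There are $M=d\,2^d$
direction commands, and at most $2M$ commands in all. So the total cost is at
most $2CM$.

Divide the walks into $M/w$ \emph{windows} of $w$ directions. At the start of
a window, the labels $w$ levels below the cursor form a random function $f$.
If $f$ is hard then, whatever the state is, at least half the choices of
directions use a node deeper than $\varepsilon w$. The directions are
independent of the labels and the state. So each window uses such a node with
probability at least $1/3$.

\emph{Such windows contain expensive commands.} Fix $L\ge1$. Consider a
window that uses a deep node, and suppose that its commands of cost greater
than $L$ cost at most $\varepsilon w/2$ together. The trajectory of the node
pops more than $\varepsilon w$ closures of the initial stack, each by a
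different call. At least $\varepsilon w/2$ of these calls belong to commands
of cost at most $L$. So the trajectory makes progress in at least
$\varepsilon w/(2L)$ rounds, while the run costs at most $(L+1)w$. By Lemma
\ref{lem:descent} this is impossible if $w$ is large enough. Fix such a value
$w(L)$, also large enough for the preceding estimates.

\emph{Summing over scales.} Put $L_1=1$, $w_i=w(L_i)$ and
$L_{i+1}=\max(L_i,12Cw_i)$. Choose $k>24C/\varepsilon$, and let $d$ be a
multiple of $w_1,\dots,w_k$. For each $i\le k$, at most $M/(6w_i)$ commands
cost more than $L_{i+1}$. So the expected number of windows of length $w_i$
that use a deep node and contain no such command is at least $M/(6w_i)$.
Hence the commands with cost in $(L_i,L_{i+1}]$ have expected total cost at
least $\varepsilon M/12$. These intervals are disjoint, so the expected total
cost is at least $k\varepsilon M/12>2CM$. This is a contradiction.
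\end{proof}

\section{Making type abstraction visible}\label{sec:instr}

The idea behind Lemma \ref{lem:descent} is as follows. The type $S$ is fixed,
so a long chain of closures has to be hidden behind one of its quantifiers.
The type that instantiates this quantifier then recurs along the trajectory,
just as $S$ does, and the argument can be repeated for it. Because of
impredicativity, these types need not get smaller. We show instead that each
repetition accounts for a call that no later one can share. To see this, we
instrument the run and draw it in the plane.

\subsection{Cores of types}

\begin{defi}
Let $\sigma$ be an arrow type or a quantified type. Its \emph{core} is
obtained by replacing with distinct \emph{holes} the maximal proper subterms
that mention no variable bound further up in $\sigma$. A \emph{pattern} is a
subterm of a core. We call $\to$ and $\forall$ \emph{constructors}, and the
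\emph{size} of a pattern is its number of constructors.
\end{defi}

For example, the core of $\forall Y.(\Bool\to Y)\to Y$ is
$\forall Y.(\Box\to Y)\to Y$. The core of any arrow type is
$\Box_1\to\Box_2$.

\begin{lem}\label{lem:core}
\begin{enumerate}[(1)]
\item Substitution does not change the core of a type.
\item Let $p$ be a proper subterm of $\core(\sigma)$ that begins with a
constructor. Every type obtained by filling in its holes and free variables
has a smaller core than $\sigma$.
\item There is an $h$, depending only on the program, such that the type of
every holder has a core of size at most $h$.
\end{enumerate}
\end{lem}

\begin{proof}
A substituted type mentions no variable bound further up, so it disappears
into a hole. This gives (1). It also shows that the core of an instance of
$p$ has no more constructors than $p$, which gives (2). Part (3) follows from
(1), because the types of holders are instances of finitely many types.
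\end{proof}

Part (3) is what fails in $F_3$, where a fixed program creates all the types
$\forall Y.D^jY$.

\subsection{An instrumented semantics}

Add \emph{tagged types} $N[\sigma;\kappa]$, where $N$ is a \emph{tag} and
$\kappa$ is a list of types. Substitution acts on $\sigma$ and $\kappa$.
\emph{Erasure} replaces $N[\sigma;\kappa]$ by $\sigma$. No quantifier outside
a tagged type will bind a variable inside it, so tags do not affect cores.
\emph{Positions} in a type pass through a tag into $\sigma$, never into
$\kappa$. The \emph{depth} of a position is the number of constructors above
it.

Add two forms of values.
\begin{itemize}
\item A \emph{seal} $\seal_\nu\,v$ has type $\nu=N[\sigma;\kappa]$, where
$v:\sigma$.
\item A \emph{wrapper} $\langle p,a,b\rangle v$ has type $pb$, where $v:pa$.
Here $p$ is a pattern that begins with a constructor, and $a,b$ assign types
to holes and variables. They agree on holes. For each variable, one of its
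two types is of the form $N[\sigma;\kappa]$ and the other is $\sigma$.
\end{itemize}
The \emph{entries} of $(a,b)$ are the types of the holes, followed by these
tagged types of the variables in order of binding. Define two operations on
values:
\[
\begin{array}{rcll}
\open(\seal_\nu\,v)&=&\seal_\nu\,\open(v)\\
\open(v)&=&\langle p,a,a\rangle v&
   \text{if $v$ is not a seal, and its type $pa$ has core $p$}\\[1ex]
\conv(\Box,a,b,v)&=&\open(v)\\
\conv(Y,a,b,v)&=&\seal_{b(Y)}\,\open(v)&\text{if }b(Y)=N[a(Y);\kappa]\\
\conv(Y,a,b,\seal_{a(Y)}\,v)&=&v&\text{if }a(Y)=N[b(Y);\kappa]\\
\conv(p,a,b,v)&=&\langle p,a,b\rangle v&
   \text{if $p$ begins with a constructor}
\end{array}
\]
Wrappers made by $\open$ are called \emph{root wrappers}.

\begin{defi}
The \emph{instrumented run} starts from $\open(v)$, where $v$ is the initial
state. It has two more evaluation rules.
\begin{itemize}
\item To apply $\langle p\to q,a,b\rangle f$ to a value $u$, apply $f$ to
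$\conv(p,b,a,u)$, obtaining $r$. Return $\conv(q,a,b,r)$.
\item To apply $\langle\forall Y.p,a,b\rangle f$ to a type $\tau$, choose a
new tag $N$ and put $\nu=N[\tau;\kappa]$, where $\kappa$ lists the entries of
$(a,b)$. Apply $f$ to $\nu$, obtaining $r$. Return
$\conv(p,a[Y\mapsto\nu],b[Y\mapsto\tau],r)$.
\end{itemize}
\end{defi}

\begin{lem}
The instrumented run is well typed and does not get stuck. Erasing its
wrappers, seals and tags gives the original run.
\end{lem}

\begin{proof}
No value has a variable as its type, and a value of tagged type is a seal.
Hence $\open$ is always defined and preserves types, and $\conv(p,a,b,-)$
takes values of type $pa$ to values of type $pb$. Neither changes the erasure
of a value. So both new rules preserve types. Applying a wrapped value
removes its finitely many wrappers in turn and then makes the original call.
The lemma follows by induction on the original evaluation.
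\end{proof}

Each application of a wrapper is a \emph{move}. An application of a root
wrapper is a \emph{root move}. Any other move is a \emph{child} of the move
that created its wrapper. A root move and its descendants form a
\emph{dialogue}. Patterns shrink from parent to child, so a dialogue is a
tree of depth at most $h$. A move that adds or removes a seal with tag $N$
lies in the subtree of the move that created $N$.

\subsection{A trajectory is a system of curves}

Fix a trajectory. In the instrumented run, wrappers and seals appear on the
branch leading to $y$. We keep the word ``holder'' for the other nodes. Each
holder is surrounded first by some wrappers and then by some seals.

Each move that the trajectory enters gives two \emph{events}. The first is
the removal of the wrapper if the selected value is the operator, and the
conversion of the argument otherwise. The second is the conversion of the
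result. The initial use of $\open$ is also an event. Mark the events on a
horizontal axis in order of time. If the trajectory ends inside some moves,
mark their second events at the far right, innermost first. Now draw
semicircles, called \emph{arcs}.
\begin{itemize}
\item Above the axis, join the two events of each move.
\item Below the axis, join the event that puts a wrapper or seal on the
branch to the event that removes it. The arc of a root wrapper is a
\emph{root arc}.
\end{itemize}

Suppose the trajectory makes progress in $n$ rounds. Choose one moment of
progress in each, and draw a vertical \emph{line} just after that pop. Number
the lines $1,\dots,n$. \emph{Slot} $i$ is the part of the plane between lines
$i-1$ and $i$, and slot $1$ is the part left of line $1$.

\begin{lem}\label{lem:plane}
\begin{enumerate}[(1)]
\item Arcs meet only at common endpoints, except that a root arc crosses the
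arcs of the seals beneath which $\open$ inserted its wrapper.
\item A lower arc meets no line, and an upper arc meets at most one.
\end{enumerate}
\end{lem}

\begin{proof}
Two semicircles on the same side cross just when their endpoints interleave.
Calls are properly nested. Wrappers and seals are removed in last-in,
first-out order, except that $\open$ inserts a wrapper beneath the seals at
the top of the branch. This gives (1). At a line, the branch consists of
initial holders that have not yet been passed to anything, so it has no
wrappers or seals. A move lies within one round. This gives (2).
\end{proof}

Call a conversion at a hole an \emph{exit}. If we ignore root arcs, every
event of a move lies on one upper arc and one lower arc, both in its own
dialogue. The exceptions are exits, removals of root wrappers, and the events
at the far right, which have no such lower arc. So from the right end of a
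root arc there starts a unique path, which ends at an exit or at the far
right. At an exit another root arc begins.

\begin{defi}
The \emph{track} of a root arc follows this arc, then the path just
described, then the root arc that begins at its exit, and so on. It
\emph{visits} the holders on which these root wrappers are placed.
\end{defi}

A track never goes left of its starting point, because each of its dialogues
begins later. It reaches every line to the right of that point.

\subsection{Types along a path}

Evaluation goes under $\Lambda$, so the type at an event may have free
variables. Each belongs to a $\Lambda$-node that the trajectory pushes later
in the same round, unless it ends first. We may assume that different
$\Lambda$-holders bind different variables.

Fix a line $t$. Let $\theta_t$ be the composite, in order of time, of the
substitutions made when $\Lambda$-holders are popped before line $t$. If
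$\sigma$ is a type at an event before line $t$, we call $\sigma\theta_t$ its
\emph{final} form.

\begin{lem}\label{lem:paths}
Consider paths that lie to the left of line $t$.
\begin{enumerate}[(1)]
\item Suppose a track leads from a root wrapper to the next exit. The final
type of the value at the exit is the subterm, at one of the holes, of the
final type of the wrapped value.
\item The holder at this exit depends only on the holder $x$ under the root
wrapper. We call it $x^+$.
\item Let $m$ be a move that creates a tag $X$. Consider a path without root
arcs whose moves lie in the subtree of $m$, and whose seals have tags created
in that subtree. Then its seals with tag $X$ all have the same final type
$\nu$, and the final type of each of its other seals has $\nu$ in its list
$\kappa$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:paths}. By (1), the erased final types of
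$x,x^+,x^{++},\dots$ strictly decrease. We call the members of this sequence
the \emph{successors} of $x$.

\section{Proof of the Descent Lemma}\label{sec:descent}

Suppose Lemma \ref{lem:descent} fails for some $C$. Then there are
counterexamples with $n$ arbitrarily large. Taking an ultraproduct, we obtain
one internal run and trajectory with $n$ infinite and cost at most $Cn$.

We use two standard principles \cite{Goldblatt}. By \emph{transfer}, the
results of Section \ref{sec:instr} and the Jordan curve theorem apply to this
run. By \emph{saturation}, countably many internal conditions can be
satisfied together if every finite subset of them can. Below, ``finite''
always means bounded by a standard integer.

\subsection{Choosing a typical line}

For the next lemma, take successors and erased final types with respect to
line $n$, and consider only holders popped before that line. Say that $z$ is
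a \emph{$k$-successor} of $x$ if it is a successor whose type occurs at depth
at most $k$ in the type of $x$. A \emph{renaming chain} is a sequence of
$\Lambda$-holders, each of which, except the last, is applied to a type whose
erasure is the variable of the next. It is \emph{complete} if the last is
applied to a type whose erasure is not a variable.

\begin{lem}\label{lem:typical}
There is a line $t\ge n/2$ such that, for all finite $i,k\ge0$:
\begin{enumerate}[(1)]
\item finitely many holders are popped in slot $t-i$;
\item each of them is a $k$-successor of only finitely many holders;
\item each complete renaming chain that ends in one of them is finite.
\end{enumerate}
\end{lem}

\begin{proof}
The number of holders is at most a finite multiple of $n$. A holder has fewer
than $2^{k+1}$ $k$-successors, since they have different types. It begins at
most one complete renaming chain. Count, for each slot, the holders popped
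there, the pairs $(x,z)$ with $z$ a $k$-successor of $x$ popped there, and
the complete renaming chains ending there. This gives countably many internal
functions $g_0,g_1,\dots$ on slots, with $\sum_sg_j(s)\le C_jn$ for finite
$C_j$.

The condition $g_j(t-i)\le C_j2^{i+j+4}$ fails for at most $n\,2^{-i-j-4}$
values of $t$. So finitely many of these conditions exclude at most $n/4$
values. Saturation gives a $t\ge n/2$ that satisfies them all. For (3), note
that every final part of a complete chain is a complete chain.
\end{proof}

Fix this line $t$. From now on final types refer to $\theta_t$, and tracks
are stopped when they first reach line $t$. A point or moment not beyond line
$t$ is \emph{recent} if it lies right of line $t-i$ for some finite $i$.
Otherwise it is \emph{remote}. A holder is recent if it is popped at a recent
moment. By (1),
\begin{center}
\emph{there are only countably many recent holders.}
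\end{center}
We shall find uncountably many.

\subsection{A long path has a recurring tag}

\begin{defi}
A \emph{tail} is an internal path that lies in one dialogue, has no root arc,
does not go beyond line $t$, and has one remote end and one recent end. We
orient it from its remote end. A tail $\pi$ is a \emph{spine} with tag $X$
if:
\begin{enumerate}[(1)]
\item its moves lie in the subtree of the move that created $X$, and the tags
of its seals were created in that subtree;
\item every tail contained in $\pi$ includes an \emph{$X$-arc}, that is, the
arc of a seal with tag $X$;
\item it starts on a remote line and otherwise stays strictly between that
line and line $t$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:spine}
There is a tail, and every tail contains a spine.
\end{lem}

\begin{proof}
The track of the initial root arc goes from a remote point to line $t$. The
holders that it visits have decreasing subterms of $S$ as their types, so it
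passes through finitely many dialogues. Root arcs meet no line. Hence its
part in one of these dialogues is a tail.

Given a tail, choose a move $m$ of greatest depth such that some tail $\pi$
contained in it has all its moves, and the creators of all its tags, in the
subtree of $m$. This is possible because the root move qualifies and depths
are at most $h$.

Suppose some tail in $\pi$ has no seal whose tag was created by $m$. Delete
from it the at most three arcs incident with events of $m$. By Lemma
\ref{lem:plane}(2), one of the remaining pieces is a tail. Consecutive moves
of this piece are joined by a wrapper, and are then parent and child, or by a
seal whose tag was created strictly below $m$. So the piece stays in the
subtree of one child of $m$, and so do the creators of its tags. This
contradicts the choice of $m$.

Thus $m$ creates a tag $X$, and (1) and (2) hold. For (3), stop $\pi$ when it
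first meets some recent line left of $t$, and then discard what precedes its
last meeting with some remote line.
\end{proof}

The event that adds a seal also starts a root arc. For each recent $X$-arc of
a spine, we call the track of this root arc a \emph{ray} of the spine, and
its starting point the \emph{foot} of the ray.

By Lemma \ref{lem:paths}(3), the $X$-arcs have a common final type
$\nu=X[T;\kappa]$. A ray visits finitely many holders, by Lemma
\ref{lem:typical}(1). So by Lemma \ref{lem:paths}(1), each of its root
wrappers is made by opening a value whose final type occurs at finite depth
in $T$.

\begin{lem}\label{lem:old}
Every tag that lies above a constructor of finite depth in $T$ was created at
a remote moment.
\end{lem}

The reason is that the spine has a remote $X$-arc, so $T$ is already present
then, up to later substitutions. The proof is in Appendix \ref{app:old}.

\begin{lem}\label{lem:rays}
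\begin{enumerate}[(1)]
\item A ray meets its spine only at its foot.
\item Rays do not cross themselves. Different rays are disjoint, whether they
belong to the same spine or not.
\item Among rays of one spine whose feet lie in different slots, only
finitely many visit a given recent holder.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:plane}(1), the only crossings are between root arcs and
seals. A seal crossed by a root arc of a ray has a subterm of $T$ as its
final type, and its tag lies above a constructor of finite depth in $T$.

(1) The dialogue of a spine begins remotely, and those of a ray begin
recently. So they share no event except the foot. A spine has no root arc.
The final type of each of its seals is or contains $\nu$, so it is too large
to be a subterm of $T$.

(2) A dialogue is entered by at most one root arc, which starts at a unique
event. Hence different rays have different dialogues. The tags of seals on a
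ray are created in its own dialogues, so at recent moments. By Lemma
\ref{lem:old}, no root arc of any ray crosses such a seal.

(3) The first holder visited by a ray is popped in the slot of its foot. So
these holders are different for the rays in question, and they all have the
erasure of $T$ as their type. If $z$ is visited by one of the rays, its type
occurs in that erasure at some finite depth $k$. These facts persist when
$\theta_t$ is extended to $\theta_n$. Thus $z$ is a $k$-successor of the
first holder of every ray that visits it. Apply Lemma \ref{lem:typical}(2).
\end{proof}

\subsection{Each spine shuts off a holder}

\begin{lem}\label{lem:barrier}
For each spine $\pi$ there are internal sets $R_1\supseteq R_2\supseteq\cdots$
in the plane, and a recent holder $z$, such that:
\begin{enumerate}[(a)]
\item for all finite $k$ and $K$, some ray of $\pi$ contains a path from line
$t-K$ to line $t$ that lies in $R_k$, lies in one dialogue, and has no root
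arc;
\item if a ray of any spine has its foot in every $R_k$, then it lies
entirely in every $R_k$;
\item some ray of $\pi$ visits $z$, but no ray that lies in every $R_k$ does.
\end{enumerate}
\end{lem}

\begin{proof}
For large finite $k$, the part of $\pi$ up to its first meeting with line
$t-k$ is a tail. Its last $X$-arc is recent, since otherwise the part after
that arc would be a tail without an $X$-arc. So there are rays
$\delta_1,\delta_2,\dots$ such that the part of $\pi$ up to the foot of
$\delta_k$ lies left of line $t-k$. Passing to a subsequence, we may assume
that the feet lie in different slots, that they come earlier and earlier on
$\pi$, and that the endpoints of the rays on line $t$ are monotone. We treat
the case where these endpoints descend. The other case is its mirror image.

Let $B_k$ follow $\pi$ to the foot of $\delta_k$ and then follow $\delta_k$.
By Lemma \ref{lem:rays}, this is a simple curve across the strip between the
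starting line of $\pi$ and line $t$. Let $R_k$ be the part of the closed
strip strictly on the lower side of $B_k$.

Let $l>k$. Apart from its foot, $\delta_l$ is disjoint from $B_k$, and it
ends below $B_k$. So it lies in $R_k$, and $R_l\subseteq R_k$. Likewise
$\delta_k$ lies on the upper side of $B_l$.

(a) Finitely many holders are popped in the last $K$ slots. By Lemma
\ref{lem:rays}(3), $\delta_l$ visits none of them if $l>k,K$ is large enough.
It then has no root arc in those slots. Take its part after its last meeting
with line $t-K$.

(b) Let $\delta$ be such a ray. Take $l\ge k$ so large that its foot lies
right of line $t-l$. Then all of $\delta$ does, so $\delta$ misses the part
of $B_l$ that lies on $\pi$. Its foot is in $R_l$, so $\delta\ne\delta_l$,
and these two rays are disjoint. Hence
$\delta\subseteq R_l\subseteq R_k$.

(c) Among the holders visited by $\delta_1,\delta_2,\dots$, choose one, $z$,
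whose type has the largest core. This is possible by Lemma
\ref{lem:core}(3). Say $\delta_k$ visits $z$. When $z$ is popped, its
wrappers are removed by consecutive events. Let $J$ be the interval of the
axis spanned by these events. Every ray that visits $z$ meets $J$.

Take $l>k$ so large that $\delta_l$ does not visit $z$, and that $J$ lies
right of line $t-l$. We claim that $\delta_l$ misses $J$. Otherwise it
contains a move that removes a wrapper from $z$. This is not a root move,
since $\delta_l$ does not visit $z$. So its pattern is a proper subterm of
the core of some holder that $\delta_l$ does visit. By Lemma
\ref{lem:core}(2), that holder has a larger core than $z$, which is
impossible.

Thus $J$ misses $B_l$. It meets $\delta_k$, so it lies on the upper side of
$B_l$. Hence no ray in $R_l$ visits $z$.
\end{proof}

\subsection{The contradiction}

By recursion on the countable ordinals $\alpha$ we choose spines
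$\pi_\alpha$, with sets $R_{\alpha,k}$ and holders $z_\alpha$ as in Lemma
\ref{lem:barrier}, so that
\[
\pi_\alpha\subseteq R_{\beta,k}\qquad\text{for all }\beta<\alpha
\text{ and all }k.
\]
By (b), every ray of $\pi_\alpha$ then also lies in all these sets.

Lemma \ref{lem:spine} provides $\pi_0$. For $\alpha>0$, consider these
countably many internal conditions on a number $K$ and a path:
\begin{itemize}
\item the path lies in one dialogue, has no root arc, and goes from line
$t-K$ to line $t$ without passing the latter;
\item $K\ge j$, for each finite $j$;
\item the path lies in $R_{\beta,k}$, for each $\beta<\alpha$ and finite $k$.
\end{itemize}
Take finitely many of them, and let $\beta$ be the largest ordinal mentioned
(or $0$ if there is none). Part (a) for $\pi_\beta$ gives a path that
satisfies those concerning $K$ and $\beta$. This path lies on a ray of
$\pi_\beta$, so it also satisfies those concerning smaller ordinals. By
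saturation, some path satisfies all the conditions. It is a tail. Let
$\pi_\alpha$ be a spine contained in it.

If $\beta<\alpha$, then $z_\alpha$ is visited by a ray that lies in every
$R_{\beta,k}$. By (c), $z_\alpha\ne z_\beta$. So there are uncountably many
recent holders, contrary to Lemma \ref{lem:typical}(1). This proves Lemma
\ref{lem:descent}, and completes the proof of Theorem \ref{thm:lower}. \qed

\section{Concluding matters}

Under call-by-value, a decision procedure certified by the size-change
analysis is never asymptotically faster than the best program in $F_3$. The
typed program that we construct is an interpreter with a clock, so a
type-free analysis keeps the advantage of accepting programs as they were
written. Against System F, untyped on-line programs have a real advantage in
speed. For real-time computation, quantification over type operators removes
it.

Three questions remain. Our lower bound is proved by compactness, and we do
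not know the best running time for tree walking in System F. We do not know
whether Theorem \ref{thm:fast}, where the whole input is given at once, fails
for System F. Finally, Lemma \ref{lem:trees} generalises the types of
applications, and we do not know whether Theorem \ref{thm:fast} holds under a
value restriction.

\appendix

\section{Proof of Lemma \ref{lem:paths}}\label{app:paths}

The \emph{entries} of a move are those of the pair $(a,b)$ with which it
converts its result. In any such list, the component $\kappa$ of the entry
for a variable consists of the preceding entries. This holds when the entry
is created, and substitution preserves it.

Consider two moves joined by a lower arc. While a wrapper or seal is on the
branch, its types change only when a $\Lambda$-holder above it is popped. All
these substitutions are part of $\theta_t$. So its final types are the same
at both ends of the arc. There are two cases.
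\begin{itemize}
\item For a wrapper, the moves are parent and child. The final entries of the
parent are an initial part of those of the child.
\item For a seal, the two moves have the same final entry
$N[\sigma;\kappa]$ for the variable concerned. By the remark on $\kappa$,
they also agree on all preceding entries.
\end{itemize}

In both cases the moves agree on the final types of the holes. These are
therefore constant along a path in one dialogue. The value at an exit has the
type of a hole, which proves (1).

Under the hypothesis of (3), the shared initial part includes the entry
created by $m$ in both cases. So this entry has the same final form $\nu$ in
every move of the path. The type of any other seal on the path is a later
entry of such a move, and so has $\nu$ in its list. This proves (3).

For (2), erase from the run all wrappers, seals and tags except those of the
dialogue in question. This commutes with the evaluation rules. What remains
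is the run in which a single root wrapper is put on $x$ at the moment when
$x$ is popped, and all other uses of $\open$ do nothing. That run depends
only on the original run and on $x$. It has the same events and arcs in this
dialogue, with the same holders at its events. So it determines the holder at
the exit. \qed

\section{Proof of Lemma \ref{lem:old}}\label{app:old}

The first $X$-arc of the spine is remote, since otherwise the part before it
would be a tail without an $X$-arc. Let $T_0$ be the type of the value sealed
there, at the moment of sealing. Then $T=T_0\theta_t$.

Each node of $T$ is \emph{contributed} either by $T_0$, at that moment, or by
the type argument of a $\Lambda$-holder, at the moment when the holder is
popped. These moments do not decrease along a branch of $T$. A tag is created
before it is contributed. So it suffices to show that every constructor of
finite depth is contributed at a remote moment.

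Suppose not. On a branch leading to a counterexample, take the first
constructor $q$ that is contributed recently. The preceding constructor, if
there is one, is contributed remotely, and only tags lie between it and $q$.
Hence there are variables $Y_1,\dots,Y_r$ such that:
\begin{itemize}
\item $Y_1$ is free in $T_0$, or in a type argument used at a remote moment;
\item for $i<r$, the holder binding $Y_i$ is applied to $Y_{i+1}$ under zero
or more tags;
\item the holder binding $Y_r$ is applied, at a recent moment, to a type
whose first constructor is $q$.
\end{itemize}
These holders form a complete renaming chain. By Lemma \ref{lem:typical}(3),
$r$ is finite.

If a variable is free at some moment of the trajectory, its $\Lambda$-holder
is pushed later in the same round. It is then popped before the next line,
since at a line the stack has only initial holders. So it is popped in the
slot of that moment or in the next slot. Applying this $r$ times, we find
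that the holder binding $Y_r$ is popped at most $r$ slots after a remote
moment. That moment of popping is again remote, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{AFSW} A.~Ahmed, R.~B. Findler, J.~G. Siek and P.~Wadler.
Blame for all. In \emph{POPL}, 2011.

\bibitem{BM} R.~Bird and L.~Meertens.
Nested datatypes. In \emph{Mathematics of Program Construction}, 1998.

\bibitem{Colson} L.~Colson.
About primitive recursive algorithms.
\emph{Theoretical Computer Science} 83, 1991.

\bibitem{CF} L.~Colson and D.~Fredholm.
System T, call-by-value and the minimum problem.
\emph{Theoretical Computer Science} 206, 1998.

\bibitem{David} R.~David.
The Inf function in the system F.
\emph{Theoretical Computer Science} 135(2):423--431, 1994.

\bibitem{FF} M.~Felleisen and D.~P. Friedman.
Control operators, the SECD-machine, and the $\lambda$-calculus.
In \emph{Formal Description of Programming Concepts III}, 1986.

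\bibitem{FBS} D.~Firsov, R.~Blair and A.~Stump.
Efficient Mendler-style lambda-encodings in Cedille.
In \emph{ITP}, 2018. arXiv:1803.02473.

\bibitem{GLT} J.-Y. Girard, Y.~Lafont and P.~Taylor.
\emph{Proofs and Types}. Cambridge University Press, 1989.

\bibitem{Goldblatt} R.~Goldblatt.
\emph{Lectures on the Hyperreals}. Springer, 1998.

\bibitem{HL} R.~Harper and M.~Lillibridge.
Explicit polymorphism and CPS conversion. In \emph{POPL}, 1993.

\bibitem{HO} J.~M.~E. Hyland and C.-H.~L. Ong.
On full abstraction for PCF: I, II, and III.
\emph{Information and Computation} 163, 2000.

\bibitem{JS} C.~Jenkins and A.~Stump.
Monotone recursive types and recursive data representations in Cedille.
\emph{Mathematical Structures in Computer Science} 31, 2021.
arXiv:2001.02828.

\bibitem{Jones} N.~D. Jones.
Constant time factors do matter. In \emph{STOC}, 1993.

\bibitem{JB} N.~D. Jones and N.~Bohr.
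Call-by-value termination in the untyped $\lambda$-calculus.
\emph{Logical Methods in Computer Science} 4(1:3), 2008.

\bibitem{LJB} C.~S. Lee, N.~D. Jones and A.~M. Ben-Amram.
The size-change principle for program termination. In \emph{POPL}, 2001.

\bibitem{MA} J.~Matthews and A.~Ahmed.
Parametric polymorphism through run-time sealing or, theorems for low, low
prices! In \emph{ESOP}, 2008.

\bibitem{Parigot} M.~Parigot.
On the representation of data in lambda-calculus. In \emph{CSL}, 1989.

\bibitem{Pippenger} N.~Pippenger.
Pure versus impure Lisp. \emph{ACM TOPLAS} 19(2), 1997.

\bibitem{Plotkin} G.~D. Plotkin.
Call-by-name, call-by-value and the $\lambda$-calculus.
\emph{Theoretical Computer Science} 1, 1975.

\bibitem{SU} Z.~Sp{\l}awski and P.~Urzyczyn.
Type fixpoints: iteration vs.\ recursion. In \emph{ICFP}, 1999.

\end{thebibliography}

\end{document}
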